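# THE OPTIMAL MEAN COMPLEXITY OF HEURISTIC TREE SEARCH WITH INDEPENDENT PROPORTIONAL ERRORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zhang and Zhang asserted that statistical inference finds the goal at depth $N$ of a uniform $m$-ary tree with mean complexity $CN^2$ when an admissible heuristic has errors proportional to the true distance. We determine what any algorithm can achieve in this setting. The ratios $h/h^*$ are independent with a common law, $m$ is fixed, $N$ is known, and complexity counts generated nodes. We prove four results.

(1) For every fixed regular law, a class containing the uniform and beta laws, the optimal mean complexity is $\Theta(N/\omega(1/N))$. Here $\omega(t)$ is the squared Hellinger distance between the law and its dilation by $e^t$. The lower bound also covers algorithms that may err.

(2) The optimum is $\Theta(N^2)$ for uniform laws, and $\Theta(N^3)$ when the square root of the density is smooth with compact support in $(0,1]$. So the asserted bound cannot be improved in the first case and is false in the second.

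(3) One algorithm, told nothing about the law, attains the optimal order for every fixed regular law. It takes $O(N^3)$ for every fixed law not concentrated at zero.

(4) If the law is only known to be uniform on $K$ points of $[1/2,1]$ with pairwise irrational ratios, the minimax complexity is $\Theta(\min\{N^3,\,N+\sqrt{NK}\})$. If the points are known, it is $\Theta(N)$.

## 1. INTRODUCTION

Huyn, Dechter and Pearl [1] studied heuristics with independent relative errors and showed that they can make the mean complexity of A* exponential. Zhang and Zhang [2] added sequential tests to A*. Their Theorem 2, whose proof is partly omitted, states that this reduces the mean complexity to $CN^2$.

We show that polynomial complexity is indeed possible, but that the exponent depends on the error law and takes every value in $[1,3]$. Section 2 proves a lower bound for all algorithms and gives an algorithm for known errors. Section 3 shows that a regular law can be learned at a cost no larger in order than that of the search itself. Section 4 finds the exact order of the cost of ignorance for a class in which learning can be more expensive.

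## 2. OPTIMAL SEARCH IN TREE G

### 2.1. The Separation $\delta_d$

Let $G$ be a uniform $m$-ary tree, $m\ge2$, with unit edge costs and height at least $N$. Its nodes are words over $\{1,\dots,m\}$, and $|v|$ is the depth of $v$. The goal $x$ is uniformly distributed among the nodes of depth $N$. Write $x_0,\dots,x_N=x$ for the solution path. As in [2], if the longest common prefix of $v$ and $x$ has length $j$, then
$$h^*(v)=N+|v|-2j. \tag{1}$$

**Hypothesis A.** Given $x$, the values $h(v)$ are independent, and $h(v)$ has a law $P_d$ depending only on $d=h^*(v)$. The law $P_0$ is concentrated on a special symbol that identifies the goal.

Each value is drawn once, so reading a node again gives nothing new. The *complexity* of a run is the number of nodes it generates, and $h$ is read at each of them. Other computation is not counted.

Our algorithms generate a node only after its parent. They always find the goal, and their bounds hold for each fixed $x$. Our lower bounds allow nodes to be read in any order.

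Let $T(N)$ be the infimum of the mean complexity over algorithms that know the laws $P_d$ and name the goal with probability at least $1/2$. For laws with densities $p,q$ with respect to a common measure, put $H(p,q)=\|\sqrt p-\sqrt q\|_2$. This is a metric, and $H^2\le2$. Define
$$\delta_d=H^2(P_d,P_{d+2}),\qquad \delta^+=\sup_{d\ge N/4}\delta_d .$$

### 2.2. The Lower Bound

Telling $P_d$ from $P_{d+2}$ takes about $1/\delta_d$ samples. We must show that this price is paid again at a constant fraction of the levels, although one deep node carries information about all levels above it.

**Lemma 1:** For probability densities $p_k$ and a finite probability vector $(\nu_k)$,
$$\int\Big(\sum_k\nu_kp_k^2\Big)^{1/2}\le1+4\sum_{j<k}\sqrt{\nu_j\nu_k}\,H^2(p_j,p_k).$$

Proof: Let $S=(\sum\nu_kp_k^2)^{1/2}$ and $\bar p=\sum\nu_kp_k\le S$. Where $S>0$,
$$S-\bar p\le\frac{S^2-\bar p^2}{S}=\sum_{j<k}\frac{\nu_j\nu_k(p_j-p_k)^2}{S}.$$
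We have $S\ge\sqrt{\nu_j\nu_k}\max(p_j,p_k)$ and $(p_j-p_k)^2\le4\max(p_j,p_k)(\sqrt{p_j}-\sqrt{p_k})^2$. Substitute these and integrate. ∎

**Theorem 1:** There is an absolute constant $C$ with the following property. Under Hypothesis A, an algorithm that reads at most $t$ nodes names the goal with probability at most
$$m^{-N/8}\exp\big(Ct(\delta^++m^{-N/16})\big).$$
If, at $B$ moments fixed in advance, it may also read the exact value of $h^*$ at a node of its choice, the bound is multiplied by $e^{3CB}$.

Proof: It suffices to treat deterministic algorithms. We let every read return a fresh sample. This can only help, since in the original model no node need be read twice.

For a weight $\pi\ge0$ on the nodes of depth $N$, define
$$V_t(\pi)=\sup\sum_x\pi(x)\Pr(\text{the algorithm names }x\mid\text{the goal is }x),$$
where the supremum is over algorithms with $t$ reads. Then $V_t$ is positively homogeneous and subadditive, and $V_t(\pi)\le\sum_x\pi(x)$. Put
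$$\lambda=m^{1/4},\quad M=\lceil N/2\rceil,\quad w_i=m^{(N-M)/2}\lambda^{M-i},\quad \eta=C(\delta^++m^{-N/16}).$$
Let $\|\pi\|$ be the Euclidean norm. We claim that if $\pi$ is supported in the subtree of a node $u$ of depth $i\le N$, then
$$V_t(\pi)\le e^{\eta t}w_i\|\pi\|. \tag{2}$$

For $i\ge M$, this follows from $\sum\pi(x)\le m^{(N-i)/2}\|\pi\|$. For $t=0$, it follows from $V_0(\pi)=\max\pi$ and $w_i\ge1$. We use induction on $t$ and, for fixed $t$, on $|\operatorname{supp}\pi|+N-i$.

Assume $i<M$, $t\ge1$ and $\pi\ne0$. Let $\pi_v$ be the restriction of $\pi$ to the subtree of $v$, and let $\nu(v)=\|\pi_v\|^2/\|\pi\|^2$.

*Case 1: some node $v$, lying $k\ge1$ levels below $u$, has $\nu=\nu(v)\ge4\lambda^{-2k}$.* Apply the inner induction to $\pi_v$ with root $v$, and to $\pi-\pi_v$ with root $u$. By subadditivity,
$$V_t(\pi)\le e^{\eta t}w_i\|\pi\|\big(\lambda^{-k}\sqrt\nu+\sqrt{1-\nu}\big).$$
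The last factor is at most $\nu/2+(1-\nu/2)=1$.

*Case 2: there is no such node.* Let $q$ be the first node read. If $q$ is outside the subtree of $u$, then $h^*(q)$ is constant on the support of $\pi$. The algorithm then achieves at most $V_{t-1}(\pi)$, and (2) follows.

Otherwise, group the goals by the length $i+k$ of their longest common prefix with $q$. Let $\nu_k$ be the share of $\|\pi\|^2$ in group $k$. Then $\nu_k\le4\lambda^{-2k}$ for all $k\ge0$. In group $k$, the distance from $q$ to the goal is
$$d_k=N+|q|-2(i+k)\ge N-i-k .$$
If $j<k\le N/4$, then $d_k\ge N/4$, and the triangle inequality gives $H^2(P_{d_j},P_{d_k})\le k^2\delta^+$.

Let $p_k$ be the density of $P_{d_k}$. After the answer $y$, the remaining reads face the weight obtained by multiplying $\pi$ by $p_k(y)$ on group $k$. Its norm is $\|\pi\|(\sum\nu_kp_k(y)^2)^{1/2}$. By the outer induction and Lemma 1, the algorithm achieves at most
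$$e^{\eta(t-1)}w_i\|\pi\|\Big(1+16\sum_{0\le j<k}\lambda^{-j-k}\big(k^2\delta^++2\cdot\mathbf 1_{k>N/4}\big)\Big).$$
Since $\lambda\ge2^{1/4}$, the last factor is at most $1+\eta$ for a suitable absolute $C$. This proves (2).

Now take $u$ to be the root and $\pi\equiv m^{-N}$. Then $w_0\|\pi\|=m^{-M/4}\le m^{-N/8}$, which gives the first assertion.

The induction handles one read at a time, so each read may have its own prescribed family of laws and its own $\eta$. An exact read corresponds to point masses, for which $\eta\le3C$. This gives the second assertion. ∎

**Corollary 1:** For some $c>0$ and all large $N$,
$$T(N)\ge \frac{cN}{\delta^++m^{-N/16}}.$$
The same holds with any fixed positive success probability in place of $1/2$.

Proof: Take $t=\lfloor N\ln m/(16\eta)\rfloor$. Success within $t$ reads has probability at most $m^{-N/16}$. So an algorithm with success probability $p$ makes at least $t+1$ reads with probability at least $p-m^{-N/16}$. ∎

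### 2.3. Algorithm BSA

The following backtracking statistical algorithm never prunes a subtree permanently. Put $\varepsilon=1/(96m^4)$, and fix integers $L,n\ge1$.

Suppose that for each $d$ with $L\le d\le2N$ we have a *$d$-test* on $n$ independent values. This is a test that answers "near" with probability at least $1-\varepsilon$ under $P_d$, and at most $\varepsilon$ under $P_{d+2}$. Nothing is assumed about other distances.

Let $k$ be the least integer with $k\ge L$ and $m^k\ge6n$. For each node $u$, choose six disjoint batches of $n$ nodes among the words $uw2$ with $|w|=k$. Batches of different nodes are disjoint.

Step 1: Let $U$ contain only the root, with score $s=0$.

Step 2: Remove a node $p$ of largest score from $U$, and let $i=|p|$. Generate its descendants down to depth $\min(i+k+3,N)$. If the goal is among them, stop. Otherwise, if $i+k+3\ge N$, repeat Step 2.

Step 3: Put $d=N-i+k+1$ and carry out six rounds. In round $r$, apply the $d$-test to the $r$-th batch of every grandchild of $p$. A child of $p$ is *flagged* in that round if at least one of its children receives the answer "near". Say that $p$ *points to* a child $v$ if $v$ is the only flagged child in each of the six rounds.

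Step 4: Add every child $v$ of $p$ to $U$. Set $s(v)=s(p)+1$ if $p$ points to $v$, and $s(v)=s(p)-1$ otherwise. Go to Step 2.

The values of $d$ in Step 3 satisfy $2k+5\le d\le2N$, so the required tests are available.

### 2.4. The Mean Complexity of BSA

**Proposition 1:** Under Hypothesis A, BSA finds the goal with mean complexity $O(N(n+m^L))$. The constant depends only on $m$.

Proof: Until the goal is found, $U$ contains a node of the solution path. So BSA finds the goal whatever the tests answer. Each selection in Step 2 costs $O(m^k)=O(n+m^L)$. It remains to show that the mean number of selections is $O(N)$.

Define the pointer of every node of depth at most $N-k-4$ by Step 3, whether or not that node is selected. Given $x$, the pointers are independent, because they use disjoint batches. Let $\theta=4m$.

Suppose $p=x_i$. By (1), the batches of the grandchildren below a wrong child lie at distance $d+2$. At least one child of $x_{i+1}$ is off the path, and its batches lie at distance $d$. So $p$ fails to point to $x_{i+1}$ with probability at most $6m^2\varepsilon=\theta^{-2}$.

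Suppose $p$ is off the path. Then all values used by its tests have the same law. By symmetry, a given child is the only flagged child in one round with probability at most $1/m$. So $p$ points to it with probability at most $m^{-6}\le\theta^{-2}$.

Let $\xi$ be the score increment on an edge. On the solution path,
$$E\theta^{-\xi}\le\theta^{-1}+\theta^{-2}\theta=\frac1{2m}.$$
On an edge leaving an off-path node, likewise $E\theta^{\xi}\le1/(2m)$.

Let $v$ be an off-path node of depth $i+1+r$ whose last ancestor on the path is $x_i$. If $v$ is selected, then $s(v)\ge s(x_{i+1+l})$ for some $l\ge0$. At depth $i+1$ the scores on the two branches differ by at most 2. All later increments on them come from distinct pointers. Markov's inequality therefore gives
$$\Pr\big(s(v)\ge s(x_{i+1+l})\big)\le\theta^2(2m)^{-r-l}.$$
For given $i$ and $r$ there are fewer than $m^{r+1}$ such nodes $v$. Summing over $i,r,l$ gives at most $43m^3N$ off-path selections in the mean. There are at most $N$ selections on the path. ∎

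The next lemma supplies tests that remain valid when the laws are only approximately known.

**Lemma 2:** Let $p,q$ be densities with $H(p,q)>0$, and let $\psi=(p-q)/(p+q)$, with $0/0=0$. Answer "near" when the sum of $\psi$ over $n$ independent samples is positive. If the sampling density $r$ satisfies $H(r,p)\le H(p,q)/8$, the answer is "near" except with probability at most $50/(nH^2(p,q))$. If $H(r,q)\le H(p,q)/8$, the answer is "near" with at most that probability.

Proof: Put $\Delta=\int(p-q)^2/(p+q)\ge H^2(p,q)$. Then $|\psi|\le1$, $\int\psi p=\Delta/2$ and $\|\psi\sqrt p\|_2\le\sqrt\Delta$. In the first case it follows that $\|\psi\sqrt r\|_2\le\frac98\sqrt\Delta$, and
$$\Big|\int\psi(r-p)\Big|\le H(r,p)\big(\|\psi\sqrt r\|_2+\|\psi\sqrt p\|_2\big)\le\tfrac{17}{64}\Delta .$$
So under $r$, the mean of $\psi$ is at least $\Delta/5$ and its variance is at most $2\Delta$. Apply Chebyshev's inequality. The second case is symmetric. ∎

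**Theorem 2:** Under Hypothesis A, for each fixed $L$,
$$T(N)=O\Big(N\big/\min_{L\le d\le2N}\delta_d\Big).$$

Proof: Use Lemma 2 in Proposition 1, with $n=\lceil50/(\varepsilon\min\delta_d)\rceil$. ∎

If two laws live on an interval of length $D$, the Cauchy–Schwarz inequality gives
$$|\text{difference of their means}|\le2D\cdot H. \tag{3}$$

**Corollary 2:** Fix $0<\kappa\le1$. Let $h(v)=h^*(v)-h^*(v)^\kappa W_v$, where the $W_v$ are independent with density $g^2$. Suppose that $g\ge0$ is continuously differentiable on $\mathbb R$ and supported in $[0,1]$. Then $T(N)=\Theta(N^{1+2\kappa})$.

Proof: The square root of the density of $P_d$ is $y\mapsto d^{-\kappa/2}g((d-y)/d^\kappa)$. Its derivative in the real parameter $d\ge1$ has $L^2$ norm $O(d^{-\kappa})$. Hence $\delta_d=O(d^{-2\kappa})$.

The laws $P_d$ and $P_{d+2}$ live on $[d-d^\kappa,d+2]$, and their means differ by at least $2(1-EW)>0$. By (3), $\delta_d=\Omega(d^{-2\kappa})$. Apply Corollary 1 and Theorem 2. ∎

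## 3. OPTIMAL SEARCH WITH AN UNKNOWN ERROR LAW

We now take the proportional errors of [1].

**Hypothesis B.** For $v\ne x$, $h(v)=h^*(v)Y_v$. The $Y_v$ are independent of each other and of $x$, with a common law $F$ on $[0,1]$ that is not concentrated at 0. The goal is recognized when it is generated.

This is a special case of Hypothesis A. The heuristic is admissible, and the restriction on $F$ is the condition $P(|h^*-h|<h^*)>0$ of [2, Theorem 2].

### 3.1. Algorithm LSA

Rounded heuristic values have $O(N)$ possible outcomes. Learning their law to squared Hellinger accuracy $\delta$ therefore takes $O(N/\delta)$ samples, which is also the order of the cost of the search. The learning statistical algorithm LSA exploits this.

For $a\in\{1,2\}$ and each integer $L\ge1$, define Procedure $(a,L)$ as follows. If $N<\max(L,4)$, it searches exhaustively to depth $N$. Otherwise it starts with $r=1$.

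Step 1: Generate the $m^r$ nodes $aw1$ with $|w|=r$, together with their ancestors. Divide the heuristic values of these $m^r$ nodes by $N+r+2$ to obtain numbers $y\in[0,1]$.

Step 2: For $L\le d\le2N+2$, let $\hat q_d$ be the empirical law of $\lfloor Ldy\rfloor$. Put $e_r=20LN(\ln m)/m^r$.

Step 3: Check whether $H^2(\hat q_d,\hat q_{d+2})\ge64e_r$ for all $L\le d\le2N$. If so, run BSA with $n=\lceil1/(\varepsilon e_r)\rceil$. As its $d$-test, apply Lemma 2 for the pair $\hat q_d,\hat q_{d+2}$ to the values $\lfloor Lh\rfloor$.

Step 4: If the check fails and $r<N-3$, increase $r$ by one and go to Step 1. If it fails and $r=N-3$, search exhaustively to depth $N$.

LSA interleaves all these procedures. Procedure $(a,L)$ receives the number $j=2L+a-2$. It generates its next new node at each moment that is an odd multiple of $2^{j-1}$. LSA stops when some procedure finds the goal.

### 3.2. The Mean Complexity of LSA

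Let $q_d$ be the true law of $\lfloor LdY\rfloor$, and let
$$\rho_L=\min_{L\le d\le2N}H^2(q_d,q_{d+2}).$$

**Proposition 2:** Under Hypothesis B, for each $L$ and all $N\ge\max(L,4)$, the mean complexity of LSA is $O(N/\rho_L)$. The constant depends only on $m$ and $L$.

Proof: Fix $x$ and choose $a\in\{1,2\}$ off the solution path. Interleaving costs a factor of at most $4^L$, so it suffices to bound Procedure $(a,L)$. By (1), its numbers $y$ are independent samples from $F$.

We use a theorem of Agrawal [3, Theorem I.3]. If $\hat q$ is the empirical law of $s$ independent samples from a law $q$ on $J$ points, and $0\le\tau<s$, then
$$E\exp\big(\tau\,\mathrm{KL}(\hat q\|q)\big)\le(1-\tau/s)^{-(J-1)}.$$
Here $s=m^r$ and $J-1\le4LN$. Take $\tau=s/2$. Since $H^2\le\mathrm{KL}$,
$$\Pr\big(H^2(\hat q_d,q_d)>e_r\big)\le2^{4LN}m^{-10LN}\le m^{-6N}.$$
There are at most $4N^2$ pairs $(r,d)$. So, outside an event of probability at most $m^{-N}$, every estimate satisfies $H^2(\hat q_d,q_d)\le e_r$. The procedure never generates more than $2m^N$ nodes, so the exceptional event contributes $O(1)$ to the mean. Assume it does not occur.

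By the triangle inequality, the check in Step 3 succeeds whenever $\rho_L\ge100e_r$. Thus the last value of $r$ satisfies $m^r=O(LN/\rho_L)$. This bounds the total cost of Step 1. It also bounds the exhaustive search, which takes place only when $r=N-3$.

If the check succeeds, Lemma 2 shows that the tests have error at most $\varepsilon$. They were built from nodes ending in 1, while BSA applies them only to nodes ending in 2. So Proposition 1 applies conditionally on the learning data. It gives mean cost $O(N(n+m^L))=O(m^r+Nm^L)$, which suffices because $\rho_L\le2$. ∎

Suppose $F$ has a density. Let $\varphi$ be the square root of the density of $\ln Y$, and put
$$\omega(t)=\int_{-\infty}^{\infty}(\varphi(z)-\varphi(z-t))^2\,dz .$$
Then $\delta_d=\omega(\ln(1+2/d))$. We have $\omega(t)>0$ for $t>0$. The triangle inequality gives $\omega(jt)\le j^2\omega(t)$ for positive integers $j$.

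Call $F$ **regular** if it has a density and there are positive constants $A,\gamma,z_0,t_0$ such that, for $0<s\le t\le t_0$,
$$\omega(s)\le A(s/t)^\gamma\omega(t), \tag{R1}$$
$$\int_{-z_0}^\infty(\varphi(z)-\varphi(z-t))^2\,dz\ge\omega(t)/A. \tag{R2}$$
Condition (R1) holds, for example, whenever $\omega(t)=\Theta(t^\gamma)$. Condition (R2) is automatic when $Y$ is bounded away from 0.

**Theorem 3:** Assume Hypothesis B, with $F$ fixed.

(i) LSA has mean complexity $O(N^3)$.

(ii) If $F$ is regular, then both $T(N)$ and the mean complexity of LSA are $\Theta(N/\omega(1/N))$.

The constants depend on $m$ and $F$.

Proof: (i) Take $L\ge1/EY$. The means of $q_{d+2}$ and $q_d$ differ by at least $2L\,EY-1\ge1$. By (3), $H(q_d,q_{d+2})\ge1/(2L(d+2))$. Apply Proposition 2.

(ii) For large $N$, (R1) gives $\delta^+\le A\omega(8/N)\le64A\omega(1/N)$. Also $\omega(1/N)\ge\omega(1)/N^2$, which dominates $m^{-N/16}$. So Corollary 1 gives the lower bound.

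For the upper bound, we show that rounding keeps a fixed share of the Hellinger distance. Take $L\ge\max(2e^{z_0},2/t_0)$ and $L\le d\le2N$. Put $t=\ln(1+2/d)$, so that $1/d\le t\le t_0$.

Let $g_1=\varphi$ and $g_2=\varphi(\cdot-t)$. For $j\ge1$, the masses $q_d(j)$ and $q_{d+2}(j)$ are the integrals of $g_1^2$ and $g_2^2$ over
$$I_j=\Big[\ln\frac j{Ld},\ \ln\frac{j+1}{Ld}\Big).$$
Keep the intervals that meet $[-z_0,t]$, and let $R$ be their union. They cover $[-z_0,t]$, and their indices satisfy $Lde^{-z_0}/2\le j\le2Ld$. So their lengths lie between $1/(4Ld)$ and $w=2e^{z_0}/(Ld)\le t$.

For $g\in\{g_1,g_2\}$, let $\bar g$ equal, on each kept interval $I$, the root mean square $\sigma$ of $g$ over $I$. If $\mu$ is the mean of $g$ over $I$, then $0\le\mu\le\sigma$, and
$$\int_I(g-\bar g)^2=2|I|(\sigma^2-\sigma\mu)\le2|I|(\sigma^2-\mu^2)=\frac1{|I|}\iint_{I\times I}(g(z)-g(z'))^2\,dz\,dz' .$$
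Summing over the intervals and using (R1), we get
$$\int_R(g-\bar g)^2\le8Ld\int_0^w\omega(s)\,ds\le16e^{z_0}A\Big(\frac{2e^{z_0}}L\Big)^\gamma\omega(t).$$
Fix $L$, depending only on $F$, so large that the right side is at most $\omega(t)/(16A)$.

Both $g_1$ and $g_2$ vanish above $t$. So (R2) and the triangle inequality give
$$H(q_d,q_{d+2})\ge\|\bar g_1-\bar g_2\|_{L^2(R)}\ge\tfrac12\sqrt{\omega(t)/A}.$$
Finally, $t\ge1/(2N)$, so $\omega(1/N)\le4\omega(1/(2N))\le4A\omega(t)$. Hence $\rho_L\ge\omega(1/N)/(16A^2)$, and Proposition 2 applies. ∎

Call $F$ **smooth** if $\varphi$ is continuously differentiable on $\mathbb R$ with compact support.

**Corollary 3:** Under Hypothesis B, the optimal mean complexity is as follows. LSA attains each order.

| Fixed law $F$ | $T(N)$ |
|---|---|
| has an atom in $(0,1]$ | $\Theta(N)$ |
| uniform on an interval | $\Theta(N^2)$ |
| smooth | $\Theta(N^3)$ |
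| Beta$(\alpha,\beta)$, $0<\beta<2$ | $\Theta(N^{1+\beta})$ |
| Beta$(\alpha,2)$ | $\Theta(N^3/\ln N)$ |
| Beta$(\alpha,\beta)$, $\beta>2$ | $\Theta(N^3)$ |

Proof: Let $y>0$ be an atom of mass $p$, and take $L\ge1/y$. The value $\lfloor Ldy\rfloor$ has $q_d$-mass at least $p$. Its $q_{d+2}$-mass is at most $F([y-3/d,y))$, which is below $p/4$ for all $d\ge L$ once $L$ is large. So $\rho_L\ge p/4$, and Proposition 2 gives $O(N)$. Corollary 1 gives $\Omega(N)$.

For a uniform law, the jumps of $\varphi$ contribute $\Theta(t)$ to $\omega(t)$, and the rest contributes $O(t^2)$. For a smooth law, $\omega(t)\sim t^2\|\varphi'\|_2^2$. Both kinds are regular, so Theorem 3 applies.

For the beta density, proportional to $y^{\alpha-1}(1-y)^{\beta-1}$, we have $\varphi(z)=c\,e^{\alpha z/2}(1-e^z)^{(\beta-1)/2}$ on $z<0$. Near 0, $\varphi^2=\Theta(|z|^{\beta-1})$ and $\varphi'^2=O(|z|^{\beta-3})$. Also $\varphi'^2$ is integrable at $-\infty$.

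The range $[-2t,t]$ contributes $O(t^\beta)$ to $\omega(t)$, and its part $[0,t]$ already contributes $\Omega(t^\beta)$. By Cauchy–Schwarz, the range $z<-2t$ contributes at most $t^2\int_{-\infty}^{-2t}\varphi'^2$. A fixed closed interval in $(-1,0)$ on which $\varphi'\ne0$ contributes $\Omega(t^2)$. When $\beta=2$, we have $-\varphi'(z)=\Theta(|z|^{-1/2})$ near 0, so $[-1,-2t]$ contributes $\Omega(t^2\ln(1/t))$.

Thus $\omega(t)$ has order $t^\beta$, $t^2\ln(1/t)$ or $t^2$ in the three cases. This gives (R1) with $\gamma=\min(\beta,1)$. All the lower estimates came from $z\ge-1$, which gives (R2). Apply Theorem 3. ∎

Note: Greater accuracy need not make the search faster. A smooth law on $[0.99,1]$ gives a better estimate at every non-goal node than the uniform law on $[0,1/2]$. Yet the first requires order $N^3$ nodes, and the second only order $N^2$.

### 3.3. Comparison with Earlier Results

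We read "$\Phi(n)=n$ type error" in [2] as including the independent relative errors of [1], the model cited there. Corollary 3 then disproves Theorem 2 of [2], for example with the density $3(1-y)^2$. No change of algorithm or of fixed significance level can repair it. Corollary 2 similarly disproves its stated extension to errors of order $n^\kappa$, for every $\kappa>1/2$.

The difficulty is that the constant $C$ in [2] contains a variance divided by a squared difference of means, and this ratio is treated as fixed. Near the root, proportional errors have standard deviation of order $N$, while the distances of siblings differ by only 2. We do not contradict results that assume a fixed separation, such as Theorem 1 of [2]. See [4] for the later development of that method.

Asai [5] proves lower bounds under independent permanent errors for one algorithm, greedy best-first search. DePavia, Tani and Vakilian [6] study adversarial relative errors, with travel distance as the cost. Boczkowski, Feige, Korman and Rodeh [7] study permanently faulty pointers in trees. To our knowledge, neither the optimal order under Hypothesis B nor an algorithm attaining it without knowledge of $F$ was previously known.

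Several of our tools come from earlier work.

- The split in Case 1 of Theorem 1 is modelled on the density-restoring partitions of Göös, Pitassi and Watson [8]. Bounding a success probability by a power norm goes back to Arimoto [9].
- The scoring rule of BSA and its analysis follow the stack algorithm of sequential decoding [10]. Repairing constant-error tests by backtracking appears in [11].
- Robust Hellinger tests are due to Le Cam and Birgé. The statistic in Lemma 2 is the one used by Suresh [12].
- The interleaving in LSA is Levin's time-sharing device. The orders of $\omega$ for densities with singularities are classical [13].

For a single location estimate, Compton and Valiant [14] show that the Hellinger rate cannot always be attained when the law is unknown. Search differs in that one learned law serves about $N$ tests. The trade-off between learning samples and testing samples is studied by Gerber and Polyanskiy [15], and the next section shows a related trade-off in search.

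## 4. OPTIMAL SEARCH WITH K ERROR VALUES

The constants in Theorem 3 depend on $F$. When the law may vary with $N$, ignorance of it can cost a factor of order $N^2$.

Let $\mathcal F_K$ be the class of uniform laws on $K$ points of $[1/2,1]$, no two of which have a rational ratio. Heuristic values are read as exact real numbers. If $F\in\mathcal F_K$ is known, then $h(v)$ determines $h^*(v)$, so $T(N)=\Theta(N)$.

Now consider algorithms that know only $N$ and $K$, and succeed with probability at least $1/2$ for every $F\in\mathcal F_K$. Let $T_K(N)$ be the infimum of their worst mean complexity over $\mathcal F_K$.

**Theorem 4:** Under Hypothesis B, for all large $N$ and all $K\ge1$,
$$T_K(N)=\Theta\big(\min\{N^3,\ N+\sqrt{NK}\}\big),$$
with constants depending only on $m$.

Proof: *Lower bound.* Corollary 1 gives $\Omega(N)$. For the rest, fix a smooth law $F_0$ on $[1/2,1]$ and draw the $K$ points independently from it. The resulting law lies in $\mathcal F_K$ almost surely.

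Each newly read node uses a point whose index is uniform and independent of the past. Condition on the first $t$ indices, and let $Q$ be the number that repeat an earlier index.

A read with a new index is an ordinary read under $F_0$. A read at $v$ that repeats the index of an earlier node $u$ returns $h(u)h^*(v)/h^*(u)$. Before the goal is found, it can therefore be simulated by two exact reads. Under $F_0$ we have $\delta^+=O(N^{-2})$. So Theorem 1 bounds the conditional probability of success within $t$ reads by
$$m^{-N/8}\exp\big(O(t/N^2)+6CQ\big).$$
Given the earlier indices, each index is a repeat with probability at most $t/K$. Hence $Ee^{6CQ}\le\exp(e^{6C}t^2/K)$.

Take $t=\lfloor c\min\{N^3,\sqrt{NK}\}\rfloor$ with $c$ small. Averaged over $F$, success within $t$ reads has probability at most $m^{-N/16}$. So for some $F$, more than $t$ reads are made with probability at least $1/4$.

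*Upper bound.* The proof of Theorem 3(i), with $L=2$, gives $O(N^3)$ uniformly over $\mathcal F_K$. We may therefore assume $K<N^5$. Put
$$b=\min\{\lceil K/2\rceil,\lceil\sqrt{NK}\rceil\},$$
and let $r$ be least with $m^r\ge4b+8N\ln m$. For large $N$ we have $r\le N-3$.

Interleave two procedures, one for each $a\in\{1,2\}$. Each performs Step 1 of Section 3.1 with this $r$ and records the set $S$ of numbers obtained. It then runs BSA with $L=1$ and $n=\lceil(K/b)\ln(1/\varepsilon)\rceil$. Its $d$-test answers "near" if some sample satisfies $h/d\in S$.

Consider a value of $a$ off the path, so that $S$ consists of points of $F$. While fewer than $b$ points have been seen, each sample is new with probability at least $1/2$. By Hoeffding's inequality,
$$\Pr(|S|<b)\le e^{-m^r/8}\le m^{-N}.$$
This event contributes $O(1)$ to the mean complexity.

Suppose $|S|\ge b$. Under $P_d$, the test fails with probability at most $(1-b/K)^n\le\varepsilon$. Under $P_{d+2}$ it never answers "near", since no two points have ratio $(d+2)/d$. As before, learning and testing use disjoint nodes. By Proposition 1, the total mean complexity is
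$$O(b+N+NK/b)=O(N+\sqrt{NK}).$$
∎
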